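# Data-driven distributed MPC without weak coupling: near-optimal decay rate on every attainable product region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-iterative distributed model predictive control (MPC) of output-coupled linear subsystems that are known only through noisy input-output data. The subsystems are observable, and their input constraints are compact and convex with the origin in the interior. Our benchmark is the class of all controllers whose messages cross one edge of the coupling graph per time step, including nonlinear ones that know the exact model. Suppose that one of them steers a bounded product neighbourhood of the origin uniformly to zero and leaves the origin at rest. Then, for sufficiently rich data and small noise, the proposed scheme is recursively feasible and exponentially stabilising on the same set, with a decay rate arbitrarily close to the best one in this class. The coupling need not be weak. On graphs of subexponential growth, the design is local, and all problem sizes, noise tolerances and stability constants are independent of the number of subsystems. We also determine the best rate for a single network and for homogeneous lattices.

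**Keywords:** Predictive control, distributed control, data-driven control, communication delay, input-to-state stability.

## 1. Introduction

Model predictive control (MPC) handles constraints by repeatedly solving a finite-horizon optimal control problem (Rawlings et al., 2020). In distributed MPC, this task is divided among the subsystems of a network. Non-iterative schemes let each subsystem optimise and communicate only once per time step. For dynamically coupled subsystems, their guarantees usually rest on weak coupling (Dunbar, 2007; Farina and Scattolini, 2012). Noroozi and Sharifi (2026) relax this to a finite-step small-gain condition and obtain a practical stability estimate, with convergence if a bound on the prediction mismatch tends to zero.

These schemes need a model. By the Fundamental Lemma (Willems et al., 2005), predictions can instead be formed from recorded trajectories (Coulson et al., 2019; Berberich et al., 2021). The distributed versions of Allibhoy and Cortés (2021) and Amo Alonso et al. (2022) use state measurements and iterate within each time step. The latter also assumes that closed-loop responses can be confined exactly to bounded neighbourhoods.

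Köhler et al. (2022) gave a non-iterative scheme based on input-output data. Their main theorem establishes practical stability for noise-free data. It assumes terminal ingredients that tolerate the coupling, a known feasible trajectory of the whole network, a quadratic bound on the optimal cost, and a conjectured bound on the deviation from communicated trajectories.

In this paper, we modify the scheme and replace these four assumptions by a necessary one, namely that some controller can do the job with the given communication links. For observable subsystems, convex input sets with the origin in the interior, rich data and small noise, we prove the following.

- The scheme is exponentially input-to-state stable on every bounded product region that any such controller can handle. It achieves every decay rate $\rho>\rho^*$, where no such controller achieves $\rho<\rho^*$. Noise in the recorded data causes no offset (Theorem 3).
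- This holds for a single network on any directed graph. For families of graphs with subexponential growth, no constant depends on the network size. Bounded degree suffices if an explicit controller with a central offline design is accepted (Theorem 4).
- The rate $\rho^*$ is given by a rank test for single networks and homogeneous lattices (Theorem 5).

The price is that each subsystem plans for a bounded neighbourhood rather than for itself alone. Moreover, large regions require a start-up table, which can be very large.

Our construction borrows from several sources. Superposing local responses to prediction errors is the controller structure of system level synthesis (Wang et al., 2014; Anderson et al., 2019), extended to nonlinear responses by Ho (2020). Allowing a small residual in these responses is due to Matni et al. (2017). Within that framework, Yu et al. (2023) stabilise unknown unconstrained networks from state measurements, and Zhou and Matias (2026) study near-optimal LQR design uniformly over network families. Averaging overlapping local solutions of a convex problem appears in Floréen et al. (2008). What we add is the comparison with arbitrary controllers, in both rate and constrained region, for a scheme built from noisy input-output data.

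## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|v|_Q^2=v^\top Qv$, and $v_{[a,b]}$ for the stacked vector of $v_a,\dots,v_b$. The integers in $[a,b]$ form the set $\mathbb I_{[a,b]}$. For vectors with one block per subsystem,
$$\|\xi\|=\max_i|\xi^i|,\qquad \|(\xi,u)\|=\max_i|(\xi^i,u^i)|.$$
The matrix $\iota_j$ inserts a vector as block $j$ and sets the other blocks to zero. For a sequence $w$, let $\|w\|_{\rho,t}=\max_{0\le\tau<t}\rho^{t-1-\tau}\|w_\tau\|$ and $\|w\|_{\rho,0}=0$.

In a directed graph, $d(j,i)$ is the length of a shortest path from $j$ to $i$, and $D(i,j)$ is the distance when directions are ignored. Both may be infinite.

**Definition 1.** A finite sequence $v$ is persistently exciting of order $k$ if the Hankel matrix with columns $v_{[t,t+k-1]}$ has full row rank.

## 3. Data-driven distributed MPC

### 3.1 Distributed system representation

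A network consists of subsystems $i\in\{1,\dots,M\}$ with unknown dynamics
$$x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\in\mathcal N_i}B_{ij}y^j_t,\qquad y^i_t=C_{ii}x^i_t+D_{ii}u^i_t,\tag{1}$$
where $x_t^i\in\mathbb R^n$, $u_t^i\in\mathcal U_i\subset\mathbb R^m$ and $y_t^i\in\mathbb R^p$. The known coupling graph has an edge from $j$ to $i$ if $j\in\mathcal N_i$. One message may be sent along each edge after the outputs at time $t$ have been measured. It is available at time $t+1$.

To discuss size independence, we consider a family of networks, which may have just one member. A quantity is *uniform* if it is the same for all members and all subsystems.

With $y^{-i}$ denoting the stacked outputs of the neighbours, the extended state is the measured window
$$\xi^i_t=\big(u^i_{[t-n,t-1]},\,y^{-i}_{[t-n,t-1]},\,y^i_{[t-n,t-1]}\big).\tag{2}$$
Let $\mathcal S_i$ be the subspace of windows that subsystem $i$ generates when $x^i_{t-n}$, $u^i$ and $y^{-i}$ are arbitrary. If $(A_{ii},C_{ii})$ is observable, there is a unique matrix $T_i$ that vanishes on $\mathcal S_i^\perp$ and satisfies $x^i_t=T_i\xi^i_t$.

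**Assumption 1.**

1. Each pair $(A_{ii},C_{ii})$ is observable. The dimensions $n,m,p$ are uniform, and $T_i$ and the matrices in (1) are uniformly bounded.
2. Each $\mathcal U_i$ is compact and convex, and $\{|u|\le\underline u\}\subseteq\mathcal U_i\subseteq\{|u|\le\overline u\}$ with uniform $\underline u,\overline u>0$.
3. At most $g(k)$ subsystems $j$ satisfy $D(i,j)\le k$, where $g$ is uniform and $g(k)^{1/k}\to1$.

Item 3 covers chains and grids. For a single network it always holds, with $g\equiv M$. Local observability follows from observability of the network, since an unobservable state of one subsystem produces no output anywhere.

Let $E_i$ be the known matrix that places $y_t^{-i}$ in its slot of $\xi^i_{t+1}$. There is a unique matrix $\Theta_i$ that vanishes on $\mathcal S_i^\perp\times\{0\}$ and satisfies
$$\begin{bmatrix}\xi^i_{t+1}-E_iy_t^{-i}\\ y^i_t\end{bmatrix}=\Theta_i\begin{bmatrix}\xi^i_t\\u^i_t\end{bmatrix}\tag{3}$$
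along all trajectories of subsystem $i$. It is uniformly bounded. Eliminating the outputs and adding a disturbance gives
$$\xi_{t+1}=\mathcal A\xi_t+\mathcal Bu_t+w_t,\tag{4}$$
where the blocks $(i,j)$ of $\mathcal A$ and $\mathcal B$ vanish if $d(j,i)>1$. The disturbance covers online process and measurement noise. Indeed, a noisy window of length $n+1$ differs from an exact one by at most a uniform multiple of the noise level.

System (4) is meaningful for every $\xi_0$. For $w=0$, its first step projects each $\xi^i_0$ onto $\mathcal S_i$, all later windows lie in $\mathcal S_i$, and $x^i_t=T_i\xi^i_t$ solves (1). Since $\xi_{t+n}$ contains only signals from the times $t,\dots,t+n-1$, there is a uniform $c_0$ such that, for $w=0$,
$$u_{[t,t+n-1]}=0\quad\Longrightarrow\quad\|\xi_{t+n}\|\le c_0\|x_t\|.\tag{5}$$

Subsystem $i$ collects the recorded vectors $(\xi^i_t,u^i_t)$ as the columns of $Z_i$, and the recorded left-hand sides of (3) as the columns of $W_i$.

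**Assumption 2.** There are a known $\sigma>0$, a noise level $0\le\varepsilon<\sigma/2$, and matrices $Z_i^\circ$ with image $\mathcal S_i\times\mathbb R^m$ and all nonzero singular values at least $\sigma$, such that $|Z_i-Z_i^\circ|\le\varepsilon$ and $|W_i-\Theta_iZ_i^\circ|\le\varepsilon$.

The Fundamental Lemma states that the recorded windows of length $k$ of a controllable system of order $n$ span all its trajectories of length $k$ if the input is persistently exciting of order $k+n$. Hence, exact data of a single network satisfy Assumption 2 if each subsystem is controllable from $(u^i,y^{-i})$ and this signal is persistently exciting of order $2n+1$. The algorithm of Köhler et al. (2022) asks for order $L+2n$, where $L$ is the horizon.

Let $Z_i^\sharp$ be the pseudoinverse of $Z_i$ after the singular values below $\sigma/2$ have been discarded. We predict with $\hat\Theta_i=W_iZ_i^\sharp$, which amounts to a local least-squares fit. Using $\hat\Theta_i$ in (3) defines $\hat{\mathcal A}$ and $\hat{\mathcal B}$, with the same zero blocks as in (4). The next bound is a standard perturbation argument (cf. Wedin, 1973).

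**Lemma 1.** Under Assumptions 1 and 2, there is a uniform $c_1$ such that, with $\delta=c_1\varepsilon/\sigma$,
$$\|(\mathcal A-\hat{\mathcal A})\xi+(\mathcal B-\hat{\mathcal B})u\|\le\delta\|(\xi,u)\|\quad\text{for all }\xi,u.\tag{6}$$

*Proof.* We drop the index $i$. By Weyl's inequality, exactly $\operatorname{rank}Z^\circ$ singular values are kept, and $|Z^\sharp|\le2/\sigma$. Thus, the orthogonal projector $\Pi=ZZ^\sharp$ has the same rank as the orthogonal projector $\Pi^\circ$ onto $\operatorname{im}Z^\circ$. Therefore,
$$|\Pi-\Pi^\circ|=|(I-\Pi^\circ)\Pi|=|(I-\Pi^\circ)(Z-Z^\circ)Z^\sharp|\le2\varepsilon/\sigma .$$
Since $\Theta=\Theta\Pi^\circ$, we have $\hat\Theta-\Theta=(W-\Theta Z)Z^\sharp+\Theta(\Pi-\Pi^\circ)$. This has norm at most $2(1+2|\Theta|)\varepsilon/\sigma$. Each block in (6) collects at most $g(1)$ such errors. ∎

We assume $\delta\le1$ from now on. We write $O_k(s)$ for a quantity bounded by $s$ times a uniform constant that may depend on $k$. Over $k$ steps, both models have gain $O_k(1)$ from initial condition, inputs and disturbances to states. By (6), their undisturbed responses to the same uniformly bounded initial condition and inputs differ by $O_k(\delta)$.

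### 3.2 Local optimisation problem

Fix a rate $\rho\in(0,1)$ and a horizon $L$. At time $t$, subsystem $j$ issues a *correction* $(z^j_k(t),v^j_k(t))_{k=0}^L$ to the planned states and inputs of the network. The blocks for subsystem $i$ are $z_k^{ij}(t)$ and $v^{ij}_k(t)$. Corrections are forwarded by one edge per step, so the plan known to subsystem $j$ is
$$\big(\bar\xi^j_k(t),\bar u^j_k(t)\big)=\sum_{\tau=1}^{L-1-k}\ \sum_{l:\,d(l,j)\le\tau}\big(z^l_{k+\tau}(t-\tau),v^l_{k+\tau}(t-\tau)\big),\tag{7}$$
with blocks $\bar\xi_k^{ij}$ and $\bar u_k^{ij}$. The subsystem computes its prediction error and a scale,
$$e^j_t=\xi^j_t-\bar\xi^{jj}_0(t),\qquad s^j_t=\max\{|e^j_t|,\rho s^j_{t-1}\}.\tag{8}$$
With weights $Q_i,R_i,P_i\succeq0$, it then solves
$$\min_{z^j,v^j}\sum_{i:\,d(j,i)\le L}\Big(\sum_{k=0}^{L-1}\big(|\bar\xi^{ij}_k+z^{ij}_k|^2_{Q_i}+|\bar u^{ij}_k+v^{ij}_k|^2_{R_i}\big)+|z^{ij}_L|^2_{P_i}\Big)\tag{9a}$$
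subject to
$$z^j_{k+1}=\hat{\mathcal A}z^j_k+\hat{\mathcal B}v^j_k,\qquad k\in\mathbb I_{[0,L-1]},\tag{9b}$$
$$z^j_0=\iota_je^j_t,\qquad v^j_L=0,\tag{9c}$$
$$|(z^{ij}_k,v^{ij}_k)|\le b^{ij}_ks^j_t\qquad\text{for all }i\text{ and }k\in\mathbb I_{[0,L]}.\tag{9d}$$
The constants $b_k^{ij}\ge0$ satisfy $b^{ij}_k=0$ whenever $d(j,i)>k$.

The consistency constraint (9d) forbids changing the plan of a subsystem before the message can reach it. It also limits all other changes by a scale that can tend to zero, whereas Köhler et al. (2022) use a fixed margin. Problem (9) is a convex quadratically constrained quadratic program involving at most $g(L)$ subsystems.

### 3.3 Terminal ingredients

For $k=L$, (9d) acts as a terminal constraint.

**Assumption 3.** For each $j$, there are matrices $\Phi^j_k,\Psi^j_k$, $k\in\mathbb I_{[0,L]}$, with row blocks $\Phi_k^{ij},\Psi_k^{ij}$, such that
$$\Phi^j_0=\iota_j,\quad\Psi^j_L=0,\quad\Phi^j_{k+1}=\hat{\mathcal A}\Phi^j_k+\hat{\mathcal B}\Psi^j_k,\quad\left|\begin{bmatrix}\Phi^{ij}_k\\\Psi^{ij}_k\end{bmatrix}\right|\le b^{ij}_k.\tag{10}$$
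Moreover, there are numbers $\beta_k\ge\max_i\sum_jb^{ij}_k$ with
$$\theta:=\beta_L\rho^{-L}+\frac{\delta\Gamma}{\rho}<1,\qquad\text{where }\ \Gamma:=\sum_{k=0}^{L-1}\beta_k\rho^{-k}.\tag{11}$$

Condition (10) is a semidefinite feasibility problem in the data of a neighbourhood, and it includes the coupling. Theorem 2 below shows that Assumption 3 can be met whenever a faster rate than $\rho$ is attainable at all. We set $r=\underline u/\Gamma$.

### 3.4 Distributed data-driven MPC scheme

Problem (9) alone will suffice if $\|\xi_0\|\le r$. Larger initial conditions are first brought into this ball by a start-up phase of $K$ steps.

A *region* assigns to each network a product $\mathcal X=\prod_i\mathcal X_i$ of sets of extended states, where each $\mathcal X_i$ lies between two balls about the origin with uniform positive radii. The windows of different subsystems need not match, so $\mathcal X$ encodes the product set $\prod_iT_i\mathcal X_i$ of physical states.

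Given $h>0$, let $\mathcal Q_i$ be a maximal subset of $\mathcal X_i$ that contains $0$ and has pairwise distances at least $h$. Its cardinality is uniformly bounded. Choose $q_i:\mathcal X_i\to\mathcal Q_i$ with $|q_i(\zeta)-\zeta|<h$, and with $q_i(\zeta)=0$ if $|\zeta|<h$.

A *table* $F$ specifies an input in $\mathcal U_i$ for each $i$, each $t<K$ and each tuple $(\zeta^j\in\mathcal Q_j)_{d(j,i)\le t}$. The zero tuple receives the input zero. Tables form a convex set, and we write $F^i$ for the entries of subsystem $i$. Let $\hat\xi_K(F,\zeta)$ be the state predicted by $(\hat{\mathcal A},\hat{\mathcal B})$ from $\xi_0=\zeta$ under these inputs. The condition
$$|\hat\xi^i_K(F,\zeta)|\le r/2\qquad\text{for all }\zeta\in\textstyle\prod_j\mathcal Q_j\tag{12}$$
is convex in $F$. It involves only the entries, grid points and data of subsystems within distance $K$ of $i$.

Offline, subsystem $j$ finds a table $F_{(j)}$ satisfying (12) for all $i$ with $D(i,j)<\ell$, and sets the entries not involved to zero. These tables will disagree in general. We reconcile them with slowly varying weights, whose existence is a form of the known fact that subexponential growth implies property A (Tu, 2001).

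**Lemma 2.** Under Assumption 1, for every $\eta>0$ there are a uniform $\ell$ and weights $\omega_{ij}\ge0$, determined by the $\ell$-neighbourhood of $i$, such that
$$\sum_j\omega_{ij}=1,\qquad\omega_{ij}=0\ \text{ if }D(i,j)\ge\ell,\qquad\sum_j|\omega_{ij}-\omega_{lj}|\le\eta D(i,l).$$

*Proof.* Choose $\gamma\in(0,1)$ with $4(\gamma^{-1}-1)\le\eta$, and then $\ell$ with $\sum_{k\ge\ell}g(k)\gamma^k\le1/2$. Put
$$\varphi_{ij}=\max\{\gamma^{D(i,j)}-\gamma^\ell,0\},\qquad\omega_{ij}=\frac{\varphi_{ij}}{\sum_l\varphi_{il}},\qquad G_i=\sum_j\gamma^{D(i,j)}\ge1.$$
Then $G_i-\sum_j\varphi_{ij}=\sum_j\min\{\gamma^{D(i,j)},\gamma^\ell\}\le1/2$, so $\sum_j\varphi_{ij}\ge G_i/2$. If $D(i,l)=1$, then $\sum_j|\varphi_{ij}-\varphi_{lj}|\le(\gamma^{-1}-1)G_i$. Hence,
$$\sum_j|\omega_{ij}-\omega_{lj}|\le\frac{2\sum_j|\varphi_{ij}-\varphi_{lj}|}{\sum_j\varphi_{ij}}\le\eta .$$
Summing along a shortest path gives the general case. ∎

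Subsystem $i$ stores the average
$$F^i=\sum_j\omega_{ij}F^i_{(j)}.\tag{13}$$

**Algorithm 1.**

*Offline:* Exchange predictors, constraint sets and grids once between subsystems with $D(i,j)\le\max\{L,K+\ell\}$. If $K>0$, compute and exchange the local tables and form (13).

*Online, for all $j$ in parallel:*

1. If $t<K$, apply the entry of $F^j$ for time $t$ and the tuple $(q_l(\xi^l_0))_{d(l,j)\le t}$.
2. If $t\ge K$, evaluate (7) and (8), solve (9), and apply $u^j_t=\bar u^{jj}_0(t)+v_0^{jj}(t)$. Corrections and scales before time $K$ are zero.
3. Measure $y^j_t$. Send it along the outgoing edges, together with all known grid points if $t<K$, or all known corrections less than $L$ steps old if $t\ge K$.

The number of real variables in a message is bounded in terms of $K$, $L$, $g$ and the local dimensions. Only the offline exchange may go against the direction of an edge.

## 4. Closed-loop guarantees

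We first analyse the scheme under Assumption 3. We then derive this assumption, and feasibility of the start-up design, from the existence of an arbitrary controller.

### 4.1 Recursive feasibility

**Theorem 1.** Let Assumptions 1–3 hold, and apply Algorithm 1 with $K=0$ to (4). Then (9) is feasible for all $j$ and $t$, and
$$\|(\xi_t,u_t)\|\le\Gamma\bar s_t,\qquad\bar s_t:=\max\Big\{\rho^t\|\xi_0\|,\ \frac{\|w\|_{\rho,t}}{1-\theta}\Big\}.\tag{14}$$
The input constraints hold if $\|\xi_0\|\le r$ and $\sup_t\|w_t\|\le(1-\theta)r$.

*Proof.* Since $|e^j_t|\le s^j_t$, the candidate $z^j_k=\Phi^j_ke^j_t$, $v^j_k=\Psi^j_ke^j_t$ is feasible by (10). The feasible set is compact, so a minimiser exists.

By (9d), every correction that affects subsystem $i$ at time $t$ has reached it by then. Thus, (7), (8) and Step 2 give
$$(\xi_t,u_t)=\sum_{k=0}^{L-1}\sum_j\big(z^j_k(t-k),v^j_k(t-k)\big).\tag{15}$$
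Apply $[\hat{\mathcal A}\ \ \hat{\mathcal B}]$ to (15), use (9b), and compare with (15) at time $t+1$. This yields
$$e_{t+1}=\sum_jz^j_L(t+1-L)+(\mathcal A-\hat{\mathcal A})\xi_t+(\mathcal B-\hat{\mathcal B})u_t+w_t.$$

We show by induction that $s_t:=\max_js^j_t\le\bar s_t$. Equality holds at $t=0$. Suppose that the claim holds up to time $t$. Because $\bar s_{\tau+1}\ge\rho\bar s_\tau$, we have $s_{t-k}\le\rho^{-k}\bar s_t$ for all $k\ge0$. Hence, (15) and (9d) imply (14) at time $t$. With (6) and (11),
$$\|e_{t+1}\|\le\beta_Ls_{t+1-L}+\delta\Gamma\bar s_t+\|w_t\|\le\theta\bar s_{t+1}+(1-\theta)\bar s_{t+1}.$$
Also $\rho s_t\le\bar s_{t+1}$, which completes the induction. Under the stated bounds on $\xi_0$ and $w$, (14) gives $\|u_t\|\le\Gamma r=\underline u$. ∎

Only feasibility was used, so the solver may be stopped at any feasible point.

### 4.2 Existence of terminal ingredients

A *distributed controller* for (4) with $w=0$ is any collection of maps
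$$u^i_t=f^i_t\big((\xi_0^j)_{d(j,i)\le t}\big).\tag{16}$$
The maps may be discontinuous and may depend on the exact model of the entire network. By induction on $t$, every deterministic algorithm based on local measurements and the messages of Section 3.1 has this form, whatever its memory, computation and message length.

**Definition 2.** A rate $\rho\in(0,1)$ is *attainable* if there is a uniform $c$ such that each network has a distributed controller with $\|x_t\|\le c\rho^t$ and $\|u_t\|\le c$ for all $t$ and all $\|\xi_0\|\le1$. The constraints $\mathcal U_i$ are ignored here. Let $\rho^*$ be the infimum of the attainable rates, with $\rho^*=1$ if there are none.

A region $\mathcal X$ is *attainable* if each network has a distributed controller that satisfies the input constraints on $\mathcal X$ and applies $u=0$ for $\xi_0=0$, such that $\|x_t\|\to0$ uniformly over $\xi_0\in\mathcal X$ and over the family.

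**Lemma 3.** Let Assumption 1 hold. Suppose that, for some region $\mathcal X$ and uniform $k\ge1$ and $\lambda\in(0,1)$, distributed controllers with uniformly bounded inputs achieve $\xi_k\in\lambda\mathcal X$ for all $\xi_0\in\mathcal X\cap\prod_i\mathcal S_i$. Then $\rho^*\le\lambda^{1/k}$. In particular, $\rho^*<1$ in each of these cases:

1. Some region is attainable.
2. The family is a single network that admits the terminal ingredients of Köhler et al. (2022, Section 3.3).

*Proof.* Let $\|\xi_0\|\le1$. After one step with zero input, $\xi_1\in c'\mathcal X\cap\prod_i\mathcal S_i$ with a uniform $c'$. Divide the remaining time into periods of length $k$. In period $l=0,1,\dots$, apply the inputs $c'\lambda^lf(\xi/(c'\lambda^l))$, where $f$ is the given controller and $\xi$ is the state at the start of the period.

By linearity, period $l$ ends in $c'\lambda^{l+1}\mathcal X$, and all signals within it are $O_k(\lambda^l)$. The resulting controller has the form (16), because $\xi^i_t$ depends only on $(\xi_0^j)_{d(j,i)\le t}$. Thus, $\lambda^{1/k}$ is attainable.

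In case 1, run the given controller for sufficiently long and append $n$ zero inputs. By (5), the hypothesis holds with $\lambda=1/2$. In case 2, the terminal controllers $\kappa_i(\xi^i)\in\mathcal U_i$ map the product of the ellipsoids $\{|\xi^i|^2_{P_i}\le\epsilon_i\}$ into that of $\{|\xi^i|^2_{P_i}\le\theta_i\epsilon_i\}$, with $\theta_i<1$ in the notation of that paper. Their realisation agrees with (4) on $\prod_i\mathcal S_i$. Take $k=1$ and $\lambda=\max_i\sqrt{\theta_i}$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\rho^*<\rho<1$. There are uniform $L$, $b$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, Assumption 3 holds with $\theta\le3/4$ and a uniform $\Gamma$ independent of $\delta$. For $d(j,i)\le k$, one can take
$$b^{ij}_k=b\quad(k<L),\qquad b^{ij}_L=\frac{\rho^L}{2g(L)}.$$

*Proof.* Choose an attainable $\rho'<\rho$ with constant $c$. Let $\bar n$ be a uniform bound on the dimension of $\xi^i$. Since $g(k)^{1/k}\to1$, there is $L>n$ with
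$$2cc_0\sqrt{\bar n}\,(\rho')^{L-n}\le\frac{\rho^L}{4g(L)}.$$

Fix $j$ and a coordinate unit vector $\zeta$. Run the controller attaining $\rho'$ from $\xi_0=\iota_j\zeta$ and from $\xi_0=0$. Define the column $\Psi^j_k\zeta$ as the difference of the two inputs for $k<L-n$, and as zero otherwise. Its blocks have norm at most $2c$. By (16), they vanish for $d(j,i)>k$.

The plant is linear. Hence, its response from $\iota_j\zeta$ to these inputs satisfies $\|x_{L-n}\|\le2c(\rho')^{L-n}$, and (5) gives
$$\|\xi_L\|\le\frac{\rho^L}{4\sqrt{\bar n}\,g(L)}.$$

Define $\Phi^j_k$ by the recursion in (10). By the sparsity of $\hat{\mathcal A}$ and $\hat{\mathcal B}$, we have $\Phi_k^{ij}=0$ for $d(j,i)>k$. Its at most $\bar n$ columns differ from the true responses by $O_L(\delta)$. Thus, all blocks in (10) are bounded by a uniform $b$ for $\delta\le1$, and
$$|\Phi^{ij}_L|\le\frac{\rho^L}{4g(L)}+O_L(\delta).$$
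This proves (10) for small $\delta$. Finally, take $\beta_k=bg(k)$ for $k<L$ and $\beta_L=\rho^L/2$. Then $\theta=1/2+\delta\Gamma/\rho\le3/4$ for small $\delta$. ∎

### 4.3 Exponential stability

We can now state the main result, which no longer requires Assumption 3.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) An attainable region exists if and only if $\rho^*<1$.

(b) Let $\mathcal X$ be any attainable region and let $\rho^*<\rho<1$. There are uniform design parameters $L,b,K,h,\eta,\ell$ and uniform constants $c,\bar\varepsilon,\bar w>0$ with the following property. If $\varepsilon/\sigma\le\bar\varepsilon$, the offline problems are feasible. If also $\xi_0\in\mathcal X$ and $\sup_t\|w_t\|\le\bar w$, then Algorithm 1 is feasible at all times, satisfies the input constraints, and achieves
$$\|(\xi_t,u_t)\|\le c\big(\rho^t\|\xi_0\|+\|w\|_{\rho,t}\big)\qquad\text{for all }t\ge0.\tag{17}$$

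(c) For $0<\rho<\rho^*$, no distributed controllers satisfy (17) with a uniform $c$ on any region, even for $w=0$.

*Proof.* (a) Necessity is Lemma 3. Conversely, let $f$ attain some rate with constant $c$. Its odd part $f^{\rm o}(\xi_0)=(f(\xi_0)-f(-\xi_0))/2$ satisfies the same bounds and vanishes at zero. With $\lambda=\underline u/c$, the controller $\lambda f^{\rm o}(\xi_0/\lambda)$ attains the ball $\|\xi_0\|\le\lambda$.

(c) A region contains a uniform ball. Rescaling such controllers would therefore show that $\rho$ is attainable.

(b) Fix $L$ and $b$ by Theorem 2, and let $\delta\le\delta_0$. This fixes a uniform $r$. Let $f$ be the controller that attains $\mathcal X$, and choose $K>n$ such that it achieves $c_0\|x_{K-n}\|\le r/4$ on $\mathcal X$.

*The local tables exist.* Evaluate $f$ on the grid for $t<K-n$, and use zero inputs afterwards. By (16) and Definition 2, this is a table. By (5), it takes every grid point to $\|\xi_K\|\le r/4$ in the true system. The predicted state has norm at most $r/4+O_K(\delta)$. For small $\delta$, this table satisfies (12) for every $i$, whatever $h$ is. Hence, each subsystem can find some $F_{(j)}$, without knowing $f$.

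*The averaged table reaches the ball.* By convexity, (13) defines a table $F$, so the start-up inputs are admissible. Fix $i$, and consider the auxiliary table
$$F'=\sum_j\omega_{ij}F_{(j)},$$
which uses the weights of $i$ at all subsystems. Every table with positive weight in this sum satisfies (12) for $i$, and hence so does $F'$.

If $D(i,l)\le K$, Lemma 2 shows that the entries of subsystem $l$ in $F$ and $F'$ differ by at most $\overline uK\eta$. No other entries influence $\hat\xi^i_K$. Therefore,
$$|\hat\xi_K^i(F,\zeta)|\le r/2+O_K(\eta).$$
Adding the effects of quantisation, model error and disturbances gives
$$\|\xi_K\|\le r/2+O_K(\eta+h+\delta+\bar w),$$
where the implied constant does not depend on these four numbers. Choose them so small that $\|\xi_K\|\le r$ and $\bar w\le r/4$. Since $\theta\le3/4$, Theorem 1 applies from time $K$ onwards and gives feasibility and constraint satisfaction.

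*The estimate.* If $\|\xi_0\|<h$, all start-up inputs vanish. Thus, in every case, $\|u_t\|\le(\overline u/h)\|\xi_0\|$ for $t<K$. For $t\le K$, it follows that $\|\xi_t\|$ is bounded by a uniform multiple of
$$\|\xi_0\|+\max_{\tau<t}\|w_\tau\|\le\rho^{-K}\big(\rho^t\|\xi_0\|+\|w\|_{\rho,t}\big).$$
This proves (17) for $t<K$. For $t\ge K$, insert the bound on $\xi_K$ into (14) and use $\rho^{t-K}\|w\|_{\rho,K}\le\|w\|_{\rho,t}$. ∎

Consider a single network with input sets as in Assumption 1. By Section 3.1 and Lemma 3, the observability, data and terminal conditions of Köhler et al. (2022) imply our hypotheses and $\rho^*<1$. Their remaining three assumptions are not needed. Their estimate has two offsets, whereas (17) has none for $w=0$, even if the recorded data are noisy.

If an initially feasible trajectory is supplied, as in their noise-free setting, it can replace the table. It leads into their terminal sets. The rescaled terminal controllers from the proof of Lemma 3, with $c'=1$, are admissible by convexity and lead on into the ball of Theorem 1. Hence, their initial conditions are covered under the same side information.

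The growth condition can be dropped if online optimisation and local design are given up.

**Theorem 4.** Let Assumptions 1 and 2 hold without the condition $g(k)^{1/k}\to1$, so that only the degree is bounded. Then Theorem 3 remains valid with Algorithm 1 replaced by a controller that only evaluates tables. Its messages contain a uniformly bounded number of variables. Its tables solve two offline convex problems involving the data of the entire network.

*Proof.* Lemmas 1 and 3 and parts (a) and (c) did not use the growth condition. For (b), take an odd controller attaining some $\rho'<\rho$ with constant $c$. Choose $K'>n$ with $cc_0(\rho')^{K'-n}\le\rho^{K'}/32$.

Consider tables of length $K'$ for the unit ball, with entries bounded by $c$ instead of lying in $\mathcal U_i$. Impose (12) for all $i$ at once, with $\rho^{K'}/8$ in place of $r$. As in the preceding proof, this problem is feasible for small $\delta$. For small $h$ and $\delta$, its solutions take every $\|\xi_0\|\le1$ to $\|\xi_{K'}\|\le\rho^{K'}/8$ when $w=0$.

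Every $K'$ steps, split the current state as $\xi=\sum_{k\in\mathbb Z}2^k\xi^{[k]}$, where $2^k\xi^{[k]}$ retains exactly the blocks with $2^{k-1}<|\xi^i|\le2^k$. Apply the sum of the table inputs for the $\xi^{[k]}$, multiplied by $2^k$. Zero tuples give zero inputs, so each subsystem needs only the blocks that have reached it.

The numbers $2^k$ with $\xi^{[k]}\ne0$ sum to at most $4\|\xi\|$. Thus, the inputs are bounded by $4c\|\xi\|$. If the disturbance in this period is bounded by $w'$, the next state has norm at most
$$\tfrac12\rho^{K'}\|\xi\|+O_{K'}(w')\le\max\{\rho^{K'}\|\xi\|,\,O_{K'}(w')\}.$$
Iterating gives (17), and admissible inputs on a uniform ball for small $\bar w$. A start-up table leading into this ball is obtained as in Theorem 3, by imposing (12) for all $i$ at once instead of averaging. ∎

### 4.4 The best attainable rate

Eliminating the outputs in (1) gives $x_{t+1}=\mathbf Ax_t+\mathbf Bu_t$. For a set $\mathcal C$ of subsystems, let $(\mathbf A_{\mathcal C},\mathbf B_{\mathcal C})$ be the corresponding principal block submatrices.

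We also consider the family of all tori $(\mathbb Z/J\mathbb Z)^\nu$, $J\ge3$, with identical subsystems and edges in both directions between nearest neighbours. With $\mathcal H=\{l\in\mathbb Z^\nu:|l|_1\le1\}$, their dynamics read
$$x^i_{t+1}=\sum_{l\in\mathcal H}\big(\mathbf A_lx_t^{i-l}+\mathbf B_lu_t^{i-l}\big).$$
For $\alpha\in\mathbb C^{\mathcal H}$, put $\mathbf A(\alpha)=\sum_l\alpha_l\mathbf A_l$ and $\mathbf B(\alpha)=\sum_l\alpha_l\mathbf B_l$.

Part (a) of the next theorem is a fixed-mode statement in the spirit of Wang and Davison (1973). Part (b) applies the Banach algebra method of Green and Kamen (1985) to the cone-causal structure of Voulgaris et al. (2003), with a lower bound that covers nonlinear controllers.

**Theorem 5.** Under Assumption 1, $\rho^*=\min\{1,\mu\}$ in the following two cases, where $\mu=0$ if the defining set is empty.

(a) For a single network, $\mu$ is the largest modulus of an uncontrollable eigenvalue of $(\mathbf A_{\mathcal C},\mathbf B_{\mathcal C})$ over all strongly connected components $\mathcal C$.

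(b) For the family of tori,
$$\mu=\sup\Big\{\frac1{|\alpha|_\infty}:\ \alpha_l\alpha_{-l}=\alpha_0^2\ \text{ for all }l\in\mathcal H,\quad\operatorname{rank}\begin{bmatrix}I-\mathbf A(\alpha)&\mathbf B(\alpha)\end{bmatrix}<n\Big\}.$$

*Proof.* The attainable rates do not change if $x_0$ replaces $\xi_0$ in (16) and Definition 2. In one direction, use $x_0^i=T_i\xi_0^i$ and rescale. In the other, apply $n$ zero inputs, use the resulting windows $\xi_n$, and rescale. We therefore work with $x_0$.

(a) Compare the runs from zero and from an initial state supported in $\mathcal C$. A subsystem outside $\mathcal C$ that has a path into $\mathcal C$ cannot be reached from $\mathcal C$, so its signals agree in both runs. The difference within $\mathcal C$ thus obeys $(\mathbf A_{\mathcal C},\mathbf B_{\mathcal C})$. Its uncontrollable modes evolve freely, and hence every attainable rate is at least $\mu$.

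Conversely, let $\mu<\rho<1$, and let $\mathcal R_j$ be the set of subsystems reachable from $j$. The pair $(\mathbf A_{\mathcal R_j},\mathbf B_{\mathcal R_j})$ is block triangular with the component pairs on its diagonal. By the Hautus test, it admits a feedback with closed-loop spectral radius below $\rho$. Respond to $\iota_jx_0^j$ with zero input for $M$ steps and with this feedback afterwards. The response stays in $\mathcal R_j$, where $x_0^j$ is known by time $M$. The sum of these responses over $j$ is a distributed controller attaining $\rho$.

(b) Let $\Lambda=\{(i,t)\in\mathbb Z^\nu\times\mathbb N_0:|i|_1\le t\}$, the additive monoid generated by the points $(l,1)$, $l\in\mathcal H$. If $\alpha_l\alpha_{-l}=\alpha_0^2$ for all $l$, then $\chi(l,1)=\alpha_l$ extends to a multiplicative function on $\Lambda$ with $\chi(0,0)=1$. Indeed, replacing opposite pairs of generators by two copies of $(0,1)$ leads to a unique representation of $(i,t)$. Moreover, $|\chi(i,t)|\le|\alpha|_\infty^t$.

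Suppose that the rank drops at such an $\alpha$, with a nonzero left null row vector $\pi$, and let $\rho$ be attainable. Choose a real unit vector $\zeta$ with $\pi\zeta\ne0$. Fix $t$ and a torus with $J>2t+2$. Let $(x_k,u_k)$ be the difference of the runs from $\iota_0\zeta$ and from zero. Up to time $t$, it is a trajectory on $\mathbb Z^\nu$ supported in $\Lambda$.

The sums $X_k=\sum_i\chi(i,k)x^i_k$ and $U_k=\sum_i\chi(i,k)u^i_k$ satisfy $X_{k+1}=\mathbf A(\alpha)X_k+\mathbf B(\alpha)U_k$. Hence, $\pi X_k$ is constant, and
$$|\pi\zeta|=|\pi X_t|\le2c|\pi|(2t+1)^\nu(\rho|\alpha|_\infty)^t.$$
As $t$ is arbitrary, $\rho\ge1/|\alpha|_\infty$. Thus, $\rho\ge\mu$.

Conversely, let $\mu<\rho<1$. The complex functions $\phi$ on $\Lambda$ with $\sum_{(i,t)}|\phi(i,t)|\rho^{-t}<\infty$ form a commutative unital Banach algebra under convolution. Let $S_l$ be the point mass at $(l,1)$, and consider the matrix
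$$G=\begin{bmatrix}I-\sum_lS_l\mathbf A_l&\ -\sum_lS_l\mathbf B_l\end{bmatrix}.$$
Every maximal ideal of such an algebra is the kernel of a complex homomorphism of norm one (Rudin, 1991, Chapters 10–11). Its values $\alpha_l$ on $S_l$ satisfy $\alpha_l\alpha_{-l}=\alpha_0^2$ and $|\alpha|_\infty\le1/\rho$. Since $\rho>\mu$, it maps $G$ to a matrix of rank $n$.

The $n\times n$ minors of $G$ therefore lie in no common maximal ideal and generate the algebra. By the adjugate formula, $G$ has a right inverse with upper block $\Phi$ and lower block $\Psi$. Taking real parts, we may assume that it is real. Comparing coefficients gives $\Phi(0,0)=I$ and
$$\Phi(i,t+1)=\sum_l\big(\mathbf A_l\Phi(i-l,t)+\mathbf B_l\Psi(i-l,t)\big),$$
where both functions vanish outside $\Lambda$. On every torus, $u^i_t=\sum_{l\in\mathbb Z^\nu}\Psi(l,t)x_0^{i-l}$ is thus a distributed controller with response $x^i_t=\sum_l\Phi(l,t)x_0^{i-l}$. Both are bounded by $c\rho^t\|x_0\|$, with $c$ independent of $J$. ∎

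In particular, for a single strongly connected network, $\rho^*<1$ is equivalent to stabilisability of $(\mathbf A,\mathbf B)$. The individual subsystems need not be stabilisable by their own inputs.

## 5. Examples

Both examples are computed in closed form.

**A chain.** Köhler et al. (2022) simulate the subsystems
$$x^i_{t+1}=\begin{bmatrix}1&0.2\\-k_i/5&0.85\end{bmatrix}x^i_t+\begin{bmatrix}0\\1\end{bmatrix}\Big(u^i_t+\kappa\sum_{j\in\mathcal N_i}y^j_t\Big),\qquad y^i_t=\begin{bmatrix}0.2&0\end{bmatrix}x^i_t,$$
where $k_i=\sum_{j\in\mathcal N_i}\kappa$, for $\kappa=1.25$, $M=64$ and $L=5$. We fix any $\kappa$ and consider all $M$. Take $u_0=0$ and
$$u^i_t=\begin{bmatrix}k_i/5-5&\ -1.85\end{bmatrix}x^i_t-\kappa\sum_{j\in\mathcal N_i}y^j_t,\qquad t\ge1.$$
This has the form (16), because $y^j_t=\begin{bmatrix}0.2&0.04\end{bmatrix}x^j_{t-1}$. From time $1$, each subsystem follows the nilpotent matrix $\left[\begin{smallmatrix}1&0.2\\-5&-1\end{smallmatrix}\right]$. Hence, $x_3=0$, $\xi_5=0$ and $\rho^*=0$.

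For exact data, these responses satisfy Assumption 3 with $L=5$, $b_5^{ij}=0$ and any $\rho$. The same horizon therefore gives exponential stability for every coupling strength, on a ball whose radius does not depend on $M$.

**A ring.** Consider the scalar subsystems
$$x^i_{t+1}=ax^i_t+u^i_t+0.4\,(y_t^{i-1}+y_t^{i+1}),\qquad y^i_t=x^i_t+u^i_t.$$
In the induced maximum norm, $\mathbf B^{-1}$ has norm at most $5$. The central controller $u=-\mathbf B^{-1}\mathbf Ax$ thus reaches zero in one step, with a gain bound independent of $M$.

In Theorem 5(b), the rank drops if and only if
$$1-a\alpha_0-0.4(\alpha_1+\alpha_{-1})=0,\qquad\alpha_0+0.4(\alpha_1+\alpha_{-1})=0.$$
There is no solution for $a=1$. Otherwise, $\alpha_0=1/(a-1)$, and $\alpha_1\alpha_{-1}=\alpha_0^2$ gives $\{\alpha_1,\alpha_{-1}\}=\{-2\alpha_0,-\alpha_0/2\}$. Hence,
$$\rho^*=\min\{1,\ |a-1|/2\}.$$
For $a=2.5$, Algorithm 1 achieves every rate above $0.75$ uniformly in $M$, and no distributed controller achieves a rate below it. Since $\rho^*>0$, this communication pattern admits no responses that vanish exactly after a uniform time. For $a\ge3$, no region is attainable uniformly in $M$, although every single ring is controllable.

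## 6. Conclusion

For observable subsystems, convex input sets with the origin in the interior, rich data and small noise, a non-iterative data-driven scheme matches every controller that uses the same communication links in two respects. It is exponentially stabilising on every attainable product region, and its rate can be chosen arbitrarily close to the best one. On graphs of subexponential growth, this requires only local information and holds independently of the network size.

The start-up tables grow exponentially with the size of a neighbourhood, and our proofs give no useful numerical values for their length or for the resulting noise tolerance. We make no claim about the closed-loop cost, and we do not decide the conjecture of Köhler et al. (2022) for their original algorithm. A tractable start-up design with the same region remains open.

## References

Allibhoy, A. and Cortés, J. (2021). Data-based receding horizon control of linear network systems. *IEEE Control Systems Letters*, 5(4), 1207–1212.

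Amo Alonso, C., Yang, F., and Matni, N. (2022). Data-driven distributed and localized model predictive control. *IEEE Open Journal of Control Systems*, 1. arXiv:2112.12229.

Anderson, J., Doyle, J.C., Low, S.H., and Matni, N. (2019). System level synthesis. *Annual Reviews in Control*, 47, 364–393.

Berberich, J., Köhler, J., Müller, M.A., and Allgöwer, F. (2021). Data-driven model predictive control with stability and robustness guarantees. *IEEE Trans. Automat. Control*, 66(4), 1702–1717.

Coulson, J., Lygeros, J., and Dörfler, F. (2019). Data-enabled predictive control: In the shallows of the DeePC. *Proc. European Control Conf.*, 307–312.

Dunbar, W.B. (2007). Distributed receding horizon control of dynamically coupled nonlinear systems. *IEEE Trans. Automat. Control*, 52(7), 1249–1263.

Farina, M. and Scattolini, R. (2012). Distributed predictive control: A non-cooperative algorithm with neighbor-to-neighbor communication for linear systems. *Automatica*, 48(6), 1088–1096.

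Floréen, P., Kaski, P., Musto, T., and Suomela, J. (2008). Approximating max-min linear programs with local algorithms. *Proc. IEEE Int. Parallel and Distributed Processing Symp.*

Green, W.L. and Kamen, E.W. (1985). Stabilizability of linear systems over a commutative normed algebra with applications to spatially-distributed and parameter-dependent systems. *SIAM J. Control Optim.*, 23(1), 1–18.

Ho, D. (2020). A system level approach to discrete-time nonlinear systems. *Proc. American Control Conf.*

Köhler, M., Berberich, J., Müller, M.A., and Allgöwer, F. (2022). Data-driven distributed MPC of dynamically coupled linear systems. *IFAC-PapersOnLine*, 55(30), 365–370.

Matni, N., Wang, Y.-S., and Anderson, J. (2017). Scalable system level synthesis for virtually localizable systems. *Proc. IEEE Conf. Decision and Control*.

Noroozi, N. and Sharifi, M. (2026). Distributed model predictive control via finite-step control Lyapunov functions. arXiv:2608.22382.

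Rawlings, J.B., Mayne, D.Q., and Diehl, M. (2020). *Model Predictive Control: Theory, Computation, and Design*. 2nd ed., Nob Hill.

Rudin, W. (1991). *Functional Analysis*. 2nd ed., McGraw-Hill.

Tu, J.-L. (2001). Remarks on Yu's "property A" for discrete metric spaces and groups. *Bull. Soc. Math. France*, 129(1), 115–139.

Voulgaris, P.G., Bianchini, G., and Bamieh, B. (2003). Optimal $H_2$ controllers for spatially invariant systems with delayed communication requirements. *Systems & Control Letters*, 50(5), 347–361.

Wang, S.-H. and Davison, E.J. (1973). On the stabilization of decentralized control systems. *IEEE Trans. Automat. Control*, 18(5), 473–478.

Wang, Y.-S., Matni, N., and Doyle, J.C. (2014). Localized LQR optimal control. arXiv:1409.6404.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13, 217–232.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4), 325–329.

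Yu, J., Ho, D., and Wierman, A. (2023). Online adversarial stabilization of unknown networked systems. *Proc. ACM Meas. Anal. Comput. Syst.*, 7(1), Article 26.

Zhou, C. and Matias, J. (2026). Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699.
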